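# A short convergence proof for gradient solvers of Hermitian multi-matrix fractional linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the preconditioned gradient solver of Antoine and Lorin for $\sum_{i=1}^N A^{\alpha_i}x=b$, where $A$ is Hermitian positive definite and the matrix powers are applied with an ODE-solver of order $p$. Under their condition on the smallest eigenvalue of $A$, and for a small enough ODE step $\Delta\tau$, we prove their error estimate $q^k\|x_0-x\|+c\,\Delta\tau^p$ with the same rate $q$ and an explicit constant $c$, which depends on the data but not on $k$. The proof consists of one identity and one induction, and it includes the accumulation of the ODE errors. Their companion statement for small eigenvalues is false as printed, and the same proof gives a corrected version. We also prove their criterion for the inertial solver for steps $0<\rho\leqslant1$, and show that it fails for every $\rho>1$.

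**Keywords.** Fractional linear systems, gradient method, inexact iteration, ODE-solver, heavy-ball method

## 1 Introduction

This paper concerns the iterative solution of the Multi-matrix Fractional Linear System (MFLS)

$$\text{find } x \text{ such that}\quad \sum_{i=1}^N A^{\alpha_i}x=b, \tag{1}$$

where i) $A$ is an $n\times n$ Hermitian matrix with eigenvalues $0<\lambda_1\leqslant\dots\leqslant\lambda_n$, and ii) $1>\alpha_1>\dots>\alpha_N>0$, with $N\geqslant2$. The matrix of the system is positive definite, so $x$ exists and is unique. Such systems come from discretized equations containing several spectral fractional Laplacians [1, 7]. We use the Euclidean norm and set $\kappa(A)=\|A\|\|A^{-1}\|$, so that

$$\|A\|=\lambda_n,\qquad \|A\|/\kappa(A)=\lambda_1 .$$

Antoine and Lorin [1] solve (1) by a preconditioned gradient method in which each power of $A$ is applied by integrating an ODE. Their main convergence result is [1, Proposition 2], whose 2-matrix case is [1, Proposition 1, item 1]. Their proof derives a closed formula for the exact iterates, bounds these iterates, and splits the error into an iteration error and an ODE error. The latter is then taken to be $O(\Delta\tau^p)$, without an analysis of its accumulation over the iterations. We know of no other proof of this result.

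There are two classical ways to handle the accumulation. Ostrowski's estimate for perturbed contractions [8] compares the computed and exact sequences through a weighted sum of all past defects. Here the defects scale with the computed iterates, which must therefore be bounded first. Alternatively, one can bound a single inexact step, as in the analysis of inner-outer iterations (see [4] and [2, Section 3.2.1]). This replaces the rate $q$ by a larger rate $q+\varepsilon$.

We start from the one-step bound and absorb the excess $\varepsilon$ into the $O(\Delta\tau^p)$ term during the induction. This keeps the rate $q$ and requires no exact sequence, no preliminary bound on the iterates and no sum over past errors. The contraction principle and the one-step bound are standard; our contribution is this short and complete arrangement of them. No result of [1] is used.

Some parts of [1, Propositions 1 and 2] cannot be proved as printed. The precise situation is as follows.

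- The statement for preconditioning by $A^{-\alpha_1}$ is proved with its original spectral hypothesis and rate. We make explicit two conventions that cannot be dropped: $\Delta\tau$ is small enough, and the constant written $c(A)$ in [1] also depends on the data (Example 3).
- The statement for preconditioning by $A^{-\alpha_N}$ is false (Example 1). We prove it with $\lambda_n$ in place of $\lambda_1$, and with the sign of the exponent in its rate corrected.
- The criterion for the inertial solver is proved for $0<\rho\leqslant1$. It is false for every $\rho>1$ (Example 2), and we give a criterion valid for all $\rho>0$.

### 1.1 ODE-solver for the matrix powers

For $\gamma\in\mathbb R$, the solution to

$$u'(\tau)=\gamma(A-I)\big(I+\tau(A-I)\big)^{-1}u(\tau),\qquad u(0)=v,$$

is $u(\tau)=(I+\tau(A-I))^\gamma v$, so that $u(1)=A^\gamma v$ (see [1, 3]). A scheme such as Crank-Nicolson or Runge-Kutta, with $J$ steps of size $\Delta\tau=1/J$, returns a vector $S_\gamma v$ that is linear in $v$.

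As in [1], the solver is *assumed* to be of order $p$, that is, $S_\gamma v-A^\gamma v=O(\Delta\tau^p)$ for each $v$. Applying this to the vectors of a basis gives

$$\|S_\gamma-A^\gamma\|=O(\Delta\tau^p). \tag{2}$$

### 1.2 Organization of the paper

Section 2 introduces the solver. The main estimate is proved in Subsection 2.1 and the inertial term is treated in Subsection 2.2. Subsection 2.3 contains the counterexamples. Two extensions are noted in Section 3, and Section 4 concludes.

## 2 Derivation and analysis of the gradient solvers

Fix an index $m\in\{1,\dots,N\}$. Multiplying (1) by $A^{-\alpha_m}$ gives

$$x=Pb-Tx,\qquad P:=A^{-\alpha_m},\qquad T:=\sum_{i\neq m}A^{\alpha_i-\alpha_m}. \tag{3}$$

The matrix $T$ is Hermitian, with positive eigenvalues

$$t_j=\sum_{i\ne m}\lambda_j^{\alpha_i-\alpha_m},\qquad\text{so that}\qquad \|T\|=\max_j t_j .$$

The computation uses $\widetilde P=S_{-\alpha_m}$, together with either $\widetilde T=\sum_{i\neq m}S_{\alpha_i-\alpha_m}$ or $\widetilde T=S_{-\alpha_m}\sum_{i\neq m}S_{\alpha_i}$. For both implementations, (2) provides a constant $C$, depending only on $A$, the exponents and the scheme, such that for small $\Delta\tau$

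$$\|\widetilde P-P\|\leqslant\varepsilon,\qquad\|\widetilde T-T\|\leqslant\varepsilon,\qquad \varepsilon:=C\Delta\tau^p. \tag{4}$$

> **Algorithm 1** Preconditioned gradient method with step $\rho>0$ and inertial parameter $\mu\geqslant0$
>
> 1: Choose $x_0$ and set $y_{-1}=y_0=x_0$.
>
> 2: For $k\geqslant0$, compute
> $$y_{k+1}=y_k-\rho\big(y_k+\widetilde Ty_k-\widetilde Pb\big)+\mu(y_k-y_{k-1}).$$

In the notation of [1], $y_k=x_k^{(J)}$ and $\mu=\beta_{\rm iPiano}$. The choice $m=1$ gives [1, Algorithms 4 and 5], and $m=N$ gives the iterations [1, (9) and (15)].

### 2.1 The case of a unit step without inertia

We treat all $N\geqslant2$ at once. Case (a) below is the first statement of [1, Proposition 2], and case (b) is the corrected second statement. For $N=2$, their hypotheses read $\|A\|>\kappa(A)$ and $\|A\|<1$.

**Proposition 1** *Let $A$ be Hermitian positive definite, and consider Algorithm 1 with $\rho=1$, $\mu=0$ and a solver satisfying (4). Assume one of the following:*

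- *(a) $m=1$, $\ \|A\|>\kappa(A)(N-1)^{\frac1{\alpha_1-\alpha_2}}$, and $q:=(N-1)\big(\kappa(A)/\|A\|\big)^{\alpha_1-\alpha_2}$;*
- *(b) $m=N$, $\ \|A\|<(N-1)^{-\frac1{\alpha_{N-1}-\alpha_N}}$, and $q:=(N-1)\|A\|^{\alpha_{N-1}-\alpha_N}$;*
- *(c) $m$ is arbitrary, and $q$ is any number with $\|T\|\leqslant q<1$.*

*Then $q<1$. If $C\Delta\tau^p\leqslant(1-q)/2$, the sequence $\{y_k\}_k$ converges and, for all $k\geqslant0$,*

$$\|y_k-x\|\leqslant q^k\|x_0-x\|+c\,\Delta\tau^p,\qquad c:=\frac{2C}{1-q}\big(\|b\|+\|x\|+\|x_0-x\|\big). \tag{5}$$

**Proof.** In case (a) we have $\lambda_1>1$, so each of the $N-1$ terms of $t_j$ is at most $\lambda_1^{\alpha_2-\alpha_1}$. In case (b) we have $\lambda_n<1$, so each term is at most $\lambda_n^{\alpha_{N-1}-\alpha_N}$. Thus $\|T\|\leqslant q<1$ in every case.

It follows that $\|\widetilde T\|\leqslant q+\varepsilon<1$. The iteration $y_{k+1}=\widetilde Pb-\widetilde Ty_k$ is therefore a contraction, and it converges. Subtracting (3) gives

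$$y_{k+1}-x=-\widetilde T(y_k-x)+r,\qquad r:=(\widetilde P-P)b-(\widetilde T-T)x. \tag{6}$$

Hence $d_k:=\|y_k-x\|$ satisfies

$$d_{k+1}\leqslant(q+\varepsilon)d_k+\varepsilon(\|b\|+\|x\|). \tag{7}$$

Set $R:=c\,\Delta\tau^p$, so that $\varepsilon(\|b\|+\|x\|+d_0)=\frac{1-q}{2}R\leqslant(1-q-\varepsilon)R$. The bound $d_k\leqslant q^kd_0+R$ holds for $k=0$. If it holds for $k$, then (7) and $q^k\leqslant 1$ give

$$d_{k+1}\leqslant q^{k+1}d_0+(q+\varepsilon)R+\varepsilon\big(\|b\|+\|x\|+d_0\big)\leqslant q^{k+1}d_0+R. \qquad\square$$

With exact powers, the error is $(-T)^k(x_0-x)$. The condition $\|T\|<1$ is then also necessary for convergence from every initial guess. For $N=2$, this condition is exactly (a) when $m=1$, and exactly (b) when $m=2$.

### 2.2 Extension to the inertial solver

We now allow general $\rho$ and $\mu$. This subsection is needed only for [1, Proposition 1, item 2], where $N=2$ and $m=1$. The criterion given there, written in [1] with the quadratic formula, is that

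$$\text{for each } j,\text{ both roots of } z^2-\xi_jz+\mu \text{ satisfy } |z|<1,\qquad \xi_j:=1-\rho-\mu+\rho t_j. \tag{8}$$

Condition (9) below is the classical convergence region of Polyak's heavy-ball method for quadratic functions [9]; see [5, Corollary 2.2]. We include a proof that allows inexact powers.

**Proposition 2** *Let $A$ be Hermitian positive definite, and consider Algorithm 1 with $\rho>0$, $\mu\geqslant0$, any $N$ and $m$, and a solver satisfying (4).*

1. *Assume that*
$$\mu<1\qquad\text{and}\qquad\rho(1+\|T\|)<2(1+\mu). \tag{9}$$
*Then there are $\theta<1$, $M>0$ and $\Delta\tau_0>0$, independent of $b$ and $x_0$, such that for $\Delta\tau\leqslant\Delta\tau_0$ the sequence $\{y_k\}_k$ converges and*
$$\|y_k-x\|\leqslant M\theta^k\|x_0-x\|+M(\|b\|+\|x\|)\Delta\tau^p\qquad(k\geqslant0).$$
2. *If $\rho\leqslant1$, then (8) implies (9).*

**Proof.** We use the following case of the Schur-Cohn test. For $\zeta\in\mathbb R$ and $\mu\geqslant0$,

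$$\text{both roots } z_1,z_2 \text{ of } z^2-\zeta z+\mu \text{ satisfy } |z|<1\iff \mu<1\ \text{ and }\ |\zeta|<1+\mu. \tag{10}$$

Indeed, if the roots are not real, they have modulus $\sqrt\mu$, and $|\zeta|<2\sqrt\mu\leqslant1+\mu$ holds automatically. If they are real, they do not have opposite signs, so $(1-|z_1|)(1-|z_2|)=1+\mu-|\zeta|$. This is positive exactly when both moduli are below $1$ or both are above $1$. The product $|z_1z_2|=\mu$ distinguishes these two cases.

1. With $r$ as in (6), the vector $E_k:=(y_k-x,\,y_{k-1}-x)$ satisfies
$$E_{k+1}=\widetilde GE_k+(\rho r,0),\qquad \widetilde G:=\begin{pmatrix}(1+\mu)I-\rho(I+\widetilde T)&-\mu I\\ I&0\end{pmatrix}.$$
Let $G$ be the same matrix with $T$ in place of $\widetilde T$. Diagonalizing $T$ shows that the eigenvalues of $G$ are the roots of $z^2-\zeta_jz+\mu$, where $\zeta_j=1+\mu-\rho(1+t_j)$. By (9) and (10), they all have modulus less than some $\sigma<1$.

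   Therefore $|E|_*:=\sup_{\ell\geqslant0}\sigma^{-\ell}\|G^\ell E\|$ is a finite norm, and $|GE|_*\leqslant\sigma|E|_*$. Since $\widetilde G-G=O(\Delta\tau^p)$, the induced norm of $\widetilde G$ is at most $\theta:=(1+\sigma)/2$ for small $\Delta\tau$. The recursion is then a contraction, so it converges, and
$$|E_k|_*\leqslant\theta^k|E_0|_*+\frac{|(\rho r,0)|_*}{1-\theta}.$$
The estimate follows from $\|r\|\leqslant\varepsilon(\|b\|+\|x\|)$ and the equivalence of norms.

2. By (10), condition (8) gives $\mu<1$ and $\xi_j<1+\mu$. The second inequality means $\rho t_j<\rho+2\mu$. Hence $\rho(1+t_j)<2\rho+2\mu\leqslant2(1+\mu)$ for every $j$. $\square$

### 2.3 Examples

The following examples show why the statements of [1] had to be adjusted. Unless stated otherwise, $b=0$, so that $x=0$.

**Example 1.** For $m=N$, $\rho=1$ and $\mu=0$, convergence is asserted in [1] under the condition

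$$\|A\|<\kappa(A)(N-1)^{\frac1{\alpha_N-\alpha_{N-1}}}.$$

This condition only bounds $\lambda_1$ from above. It holds for $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1$ small and any $\lambda_2>1$. But then $t_2=\sum_{i<N}\lambda_2^{\alpha_i-\alpha_N}>1$, and the exact iterates starting from $x_0=(0,1)^T$ are $(-t_2)^kx_0$.

For instance, $A=\operatorname{diag}(1/16,16)$ and $(\alpha_1,\alpha_2)=(3/4,1/4)$ give $\|A\|=16<256=\kappa(A)$, with iterates $(-4)^kx_0$. For small $\Delta\tau$, the matrix $\widetilde T$ also has an eigenvalue of modulus greater than $1$, so the computed iteration diverges for some $x_0$. Since $t_2\to\infty$ as $\lambda_2\to\infty$, no rate depending only on $\|A\|/\kappa(A)$ and the exponents can hold either.

**Example 2.** Let $\rho>1$, $\mu=0$, $N=2$, $m=1$ and $n=1$. Choose $0<\delta<\min(1,2\rho-2)$, and take $A>0$ such that $t_1=A^{\alpha_2-\alpha_1}=1-\delta/\rho$. Then $\xi_1=1-\delta\in(0,1)$, so (8) holds. However, each exact step multiplies the error by

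$$1-\rho(1+t_1)=1-2\rho+\delta<-1.$$

The iteration diverges for $x_0\ne0$, and it still does so for small $\Delta\tau$.

**Example 3.** A restriction on $\Delta\tau$ is needed even in case (a). Take $n=1$, $A=16$, $N=2$ and $\alpha_1-\alpha_2=1/2$, so that $q=1/4$. A single Crank-Nicolson step ($J=1$) gives

$$\widetilde T=S_{-1/2}=\frac{1-15/4}{1+15/64}=-\frac{176}{79},$$

and $y_k=(176/79)^kx_0$ diverges for $x_0\neq0$.

The constant in (5) must also depend on the data. For general $b$, the error $y_k-x$ is linear in $(b,x_0)$. If (5) held with $c$ independent of $(b,x_0)$, scaling the data would show that it holds with $c=0$. Taking $x_0=x$ and $k=1$ in (6) would then force $r=0$ for every $b$, that is, an exact cancellation of the ODE errors.

## 3 Extensions and remarks

### 3.1 Nonlinear inner solvers

In Proposition 1, the linearity of the solver is needed only for the existence of a limit. Suppose that $\|T\|\leqslant q<1$ and that $\{y_k\}_k$ is any sequence with $y_0=x_0$ and

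$$\|y_{k+1}-(Pb-Ty_k)\|\leqslant\varepsilon(\|b\|+\|y_k\|),\qquad \varepsilon=C\Delta\tau^p\leqslant(1-q)/2 .$$

Since $\|y_k\|\leqslant\|x\|+d_k$, inequality (7) still holds, and hence so does (5). This covers inner errors that vary with $k$, as well as other methods for applying $A^\gamma$, such as those of [6], whenever they reach this accuracy.

### 3.2 General exponents

The proofs never use the bounds $0<\alpha_i<1$. Propositions 1 and 2 therefore hold for arbitrary real exponents $\alpha_1>\dots>\alpha_N$.

## 4 Conclusion

For Hermitian positive definite matrices and a small enough ODE step, the main error estimate of [1] follows from the identity (6) and one induction. The argument handles every $N$, keeps the original rate and gives an explicit constant. It also proves the corrected statement for preconditioning by the lowest power. For the inertial solver, the criterion of [1] is sufficient when $0<\rho\leqslant1$, while (9) is sufficient for all $\rho>0$. The PDE-based solver of [1] is a separate method and is not considered here.
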